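# A Convex Criterion that Selects the Spline Smoothing Parameter for the Sobolev Error at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Robust generalized cross-validation can be asymptotically optimal for the Sobolev error of a smoothing spline, but its parameter must be matched to the unknown smoothness of the function. We construct a criterion that needs neither the smoothness nor the error variance. For every design, and all data giving a nonzero variance estimate, it is convex in the reciprocal of the smoothing parameter, and its unique minimizer is continuous in the data. Suppose that the design is regular and the errors are independent and identically distributed with more than four moments. Then, for every function in $W^{m,2}$ other than a polynomial of degree less than $m$, the inefficiency for the Sobolev error is $1+O_P(d^{-4m/(4m+1)})$, where $d\to\infty$ is the optimal degrees of freedom. This holds uniformly on bounded sets of functions separated from those polynomials. No selection method has a better uniform rate, even for normal errors with known variance. For cubic splines, the minimax excess Sobolev error over sufficiently large sets of this kind has order $n^{-8/45}$ in probability.

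*Key words:* generalized cross-validation, minimax rate, oracle inequality, reversal effect, Sobolev error, spline smoothing, Tikhonov regularization

*Running headline:* A convex criterion for the Sobolev error

## 1 Introduction

Suppose that a function $f$ and its derivatives are to be recovered from observations

$$y_i=f(x_i)+\varepsilon_i,\qquad 0\le x_1<\cdots<x_n\le 1, \tag{1}$$

where $f\in\mathcal W=W^{m,2}[0,1]$ and the errors are independent and identically distributed with mean 0 and unknown variance $\sigma^2>0$. Write $J(h)=\int_0^1(h^{(m)})^2dx$. The smoothing spline $f_\lambda$ minimizes

$$n^{-1}\sum_{i=1}^n(y_i-h(x_i))^2+\lambda J(h)$$

over $h\in\mathcal W$. Its vector of fitted values is $A(\lambda)\boldsymbol y$. The limits $\lambda=0$ and $\lambda=\infty$ give the interpolating spline and the least squares polynomial.

The usual way to choose $\lambda$ is generalized cross-validation (GCV) (Craven & Wahba, 1979), which is asymptotically optimal for the prediction error (Li, 1986). It has two drawbacks. First, a small change in the data can turn a minimum of the criterion into a local maximum. This is the reversal effect of Efron (2001) and Kou & Efron (2002); see Stephenson *et al.* (2021) for multiple minima of cross-validation in ridge regression. Second, the prediction error ignores the slope and curvature of the fit. For this reason, Lukas *et al.* (2012) assessed a choice $\hat\lambda$ by the Sobolev error and its inefficiency,

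$$W(\lambda)=\int_0^1(f_\lambda-f)^2dG+J(f_\lambda-f),\qquad I_W(\hat\lambda)=\frac{W(\hat\lambda)}{\inf_{0\le\lambda\le\infty}W(\lambda)}, \tag{2}$$

where $G$ is the limiting design distribution.

Lukas *et al.* (2012) showed that robust GCV (RGCV) (Robinson & Moyeed, 1989; Lukas, 2006) lessens both drawbacks. It makes reversal less likely. Also, if the squared Sobolev bias follows a power law $\lambda^{p-1}$ with $1<p<2$, its asymptotic inefficiency can be reduced to 1 by the choice of a robustness parameter. However, the required value depends on $f$; in their class of cubic spline problems it is $0.6(2-p)/p$. Modified GCV has the same asymptotic behaviour.

This leaves three questions. Can reversal be removed altogether? Can one criterion be optimal for the Sobolev error without any power law or knowledge of smoothness? How close to 1 can the inefficiency be made? We answer them with a single criterion.

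In section 2 we define the criterion. We show that, for any design and any data with a nonzero variance estimate, it is convex in $1/\lambda$. It has one minimizer, which moves continuously with the data, so there is no reversal.

In section 3 we assume a regular design, such as equally spaced points or a sample from a smooth positive density, and errors with more than four moments. For every $f\in\mathcal W$ that is not a polynomial of degree less than $m$, we prove that

$$I_W(\hat\lambda)=1+O_P\big(d^{-4m/(4m+1)}\big). \tag{3}$$

Here $d\ge cn^{1/(6m+1)}$ is the degrees of freedom at the minimizer of the discretized Sobolev risk. The criterion is minimized over all $\lambda$, and (3) is uniform on bounded sets of functions separated from the polynomials. The analysis covers any spline-like smoother with power law eigenvalues, and so it also applies to the solution error in Tikhonov regularization.

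In section 4 we show that no method improves on (3) uniformly, even if the errors are normal and $\sigma$ is known. For cubic splines the optimal rate is therefore $d^{-8/9}$. For comparison, the oracle inequality of Kneip (1994) for the prediction error has a relative remainder of order $d^{-1/2}$ when the risk is of order $\sigma^2d/n$.

The closest earlier work is of three kinds.

- **Unbiased estimation of the Sobolev or solution error.** Lukas (1998a) related this method to the rule of Raus and Gfrerer (Gfrerer, 1987) and proved optimal rates for the expected criterion. The data-based criterion is highly variable (Lukas, 1998b; Lucka *et al.*, 2018).
- **Oracle inequalities for Gaussian inverse problems** (Cavalier *et al.*, 2002; Cavalier & Golubev, 2006; Golubev, 2010). Their remainders are governed by the standard deviation of the risk estimate, which is too large for the spline filter in the norm (2). After truncating the filter, such bounds can give leading constant 1, but the relative remainder is of order $d^{-1/2}$ at best and the criteria need not be convex. The sharply adaptive blockwise estimators of Cavalier & Tsybakov (2002) do not select a spline.
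- **Prediction-based rules.** These are optimal up to a constant factor in stronger norms, under suitable conditions (Li & Werner, 2020; Jahn & Kirilin, 2025).

Several of our tools are borrowed. The monotone quadratic form in the derivative of the risk is the one used by Gfrerer (1987) and Lukas (1998a). Maxima of penalized partial sums were used to estimate a quadratic functional by Laurent & Massart (2000). The lower bound uses a random sign mixture (Ingster & Suslina, 2003), and the link between parameter selection and quadratic functionals appears in Hall & Marron (1991). What is new is the convex criterion and the matching bounds at the rate (3).

## 2 The criterion and its small-sample stability

Consider a spline-like smoother $A(\lambda)=U\operatorname{diag}\{1/(1+\lambda\tau_i)\}U^T$, with $U$ orthogonal. Label the positive eigenvalues $\tau_1\le\cdots\le\tau_N$, where $N=n-m$ for splines. Sums without limits run over these indices. Put

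$$\boldsymbol g=U^T\boldsymbol f/\sigma,\quad \boldsymbol\xi=U^T\boldsymbol\varepsilon/\sigma,\quad t=1/\lambda,\quad a_i=\frac{t}{t+\tau_i},\quad b_i=\frac{\tau_i}{t+\tau_i},$$

where $\boldsymbol f=E\boldsymbol y$. For a fixed $\nu\ge0$, define the loss and the risk by

$$L(t)=\sum(\nu+\tau_i)(a_i\xi_i-b_ig_i)^2,\qquad R(t)=EL(t)=\sum(\nu+\tau_i)b_i^2g_i^2+v(t),$$

where $v(t)=\sum(\nu+\tau_i)a_i^2$.

For splines take $\nu=1$. Let $\widetilde W$ be $W$ with $G$ replaced by the empirical design distribution $G_n$. The orthogonal decomposition in Lukas *et al.* (2012, eq. (25)) gives

$$\widetilde W(\lambda)=\sigma^2n^{-1}L(1/\lambda)+W_0,\qquad W_0=J(f-f_{\rm int})+n^{-1}\|A(\infty)\boldsymbol\varepsilon\|^2. \tag{4}$$

Here $f_{\rm int}$ is the natural spline interpolating $f$, and $J(f)=J(f_{\rm int})+J(f-f_{\rm int})$. The term $W_0\ge0$ does not depend on $\lambda$.

For Tikhonov regularization, which minimizes $n^{-1}\|\boldsymbol y-\mathcal Kh\|^2+\lambda\|h\|^2$ over a Hilbert space, the $\tau_i$ are the reciprocals of the eigenvalues of $n^{-1}\mathcal K\mathcal K^*$, assumed nonsingular. With $\nu=0$, the squared solution error is again $\sigma^2n^{-1}L(1/\lambda)$ plus a nonnegative term independent of $\lambda$.

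Let $\omega_i=1+\nu/\tau_i$ and $\beta_i=\omega_ib_i^3$. Since $da_i/dt=b_i^2/\tau_i$,

$$R'(t)=2\{\mu(t)-Q(t)\},\qquad \mu(t)=\sum\omega_ia_ib_i^2,\qquad Q(t)=\sum\beta_ig_i^2. \tag{5}$$

The function $Q$ is nonincreasing for every $\boldsymbol g$. For a regular design, $\mu$ increases like $t^{1/(2m)}$ over the relevant range, so the Sobolev risk is convex there. This argument fails for the prediction risk, whose variance term behaves like a concave power of $t$.

The unbiased estimate of $Q$ replaces $g_i^2$ by $(g_i+\xi_i)^2-1$. These values can be negative, so monotonicity is lost. Moreover, for normal errors the estimate has standard deviation of order $n^{1/2}$, whereas $Q$ is only $O(n^{1/(2m+1)})$ at the optimum. We use nonnegative estimates instead.

Let $\hat\sigma^2$ be the average of $(U^T\boldsymbol y)_i^2$ over $N/2<i\le N$. If $\hat\sigma=0$, the choice of $\lambda$ may be defined arbitrarily. Otherwise put $u_i=(U^T\boldsymbol y)_i^2/\hat\sigma^2$. A *penalty* is a nondecreasing sequence $\rho(k)$ with $\rho(0)=0$. Given a penalty, define

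$$Y_k=\sum_{i\le k}(u_i-1)-\rho(k),\qquad M_k=\max_{0\le j\le k}Y_j,\qquad h_i=M_i-M_{i-1}\ge0.$$

With $\bar\mu(t)=\max_{0\le x\le t}\mu(x)$, let

$$\hat R_\rho(t)=\sum(\nu+\tau_i)b_i^2h_i+2\int_0^t\bar\mu(x)\,dx,\qquad \hat Q(t)=\sum\beta_ih_i. \tag{6}$$

Denote the minimizer of $\hat R_\rho$ by $\hat t_\rho$.

**Definition 1** *Let $r$ be the growth exponent of the eigenvalues, so that $r=2m$ for splines. Compute a pilot value $\hat t_0=\hat t_{\rho_0}$ with $\rho_0(k)=k^{1/2}\log(k+1)$, and put*

$$\delta=\{1+\operatorname{tr}A(1/\hat t_0)\}^{-(r+1)/(2r+1)},\qquad \rho_1(k)=\min\{\rho_0(k),\delta k\}.$$

*The convex Sobolev criterion is $\hat R_{\rho_1}$. It selects $\hat\lambda=1/\hat t$, where $\hat t=\hat t_{\rho_1}$.*

The second stage serves to remove a logarithmic factor from the rate. The following result needs no assumption on the eigenvalues or the errors.

**Theorem 1** *Consider any spline-like smoother and any data with $\hat\sigma>0$.*

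*(i) For every penalty, $\hat R_\rho$ is convex on $[0,\infty)$. It has exactly one stationary point $\hat t_\rho$, and this is its minimizer.*

*(ii) If two choices of data and penalty give sequences $Y_k$ and $Y_k'$, and minimizers $t$ and $t'$, then*

$$|\bar\mu(t)-\bar\mu(t')|\le4\omega_1\max_k|Y_k-Y_k'|.$$

*(iii) The value $\hat t$ and the fit $A(\hat\lambda)\boldsymbol y$ are continuous functions of $\boldsymbol y$ on $\{\hat\sigma>0\}$.*

*Proof.* We have $\hat R_\rho'=2(\bar\mu-\hat Q)$. The function $\bar\mu$ is continuous and nondecreasing, and vanishes only at 0. The function $\hat Q$ either vanishes identically or decreases strictly to 0. This proves (i).

With $\beta_0=0$, summation by parts gives

$$\hat Q(t)=\sum_{j=0}^{N-1}(\beta_{j+1}-\beta_j)(M_N-M_j). \tag{7}$$

As $\omega_i$ is nonincreasing and $b_i^3\le1$ is nondecreasing, $\sum_j|\beta_{j+1}-\beta_j|\le2\omega_1$. Hence the two functions $\hat Q$ differ by at most $4\omega_1\max_k|Y_k-Y'_k|$. Call them $\hat Q_1$ and $\hat Q_2$. If $t<t'$, then

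$$0\le\bar\mu(t')-\bar\mu(t)=\hat Q_2(t')-\hat Q_1(t)\le\hat Q_2(t')-\hat Q_1(t'),$$

which gives (ii).

Finally, $\bar\mu-\hat Q$ is jointly continuous in $t$ and the $Y_k$. It is negative to the left of its zero and positive to the right, so the zero is continuous in the $Y_k$. Applying this to the two stages in turn proves (iii). ∎

Reversal requires a stationary point that is a local maximum. By theorem 1, the criterion never has one.

## 3 Asymptotic inefficiency for the Sobolev error

The quantities $U$, $\tau_i$ and $\boldsymbol g$ depend on $n$, while the error distribution is fixed.

**Assumption A1.** $E|\varepsilon_1|^{2q}<\infty$ for some $q>2$.

**Assumption A2.** The number $n-N$ is fixed. There are constants $r>1$, $c>0$ and $\kappa>0$ such that $\tau_i\ge ci^r$ for all $i\le N$, and $\tau_i/(\kappa i^r)\to1$ along every sequence $i=i_n\to\infty$ with $i_n=O(n^{2/(2r+1)})$.

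**Assumption A3.** For positive constants $c_0$ and $C_0$, we have $\sum g_i^2\ge c_0n$ and $\sum\tau_ig_i^2\le C_0n$.

Assumption A3 imposes no power law on the bias. Lemma 5 below verifies A2 and A3 for splines.

All statements in this section hold for sufficiently large $n$, uniformly over $\boldsymbol g$ satisfying A3. The letters $c$ and $C$ denote positive constants independent of $n$ and $\boldsymbol g$, and $x\asymp y$ means $cy\le x\le Cy$. Put

$$\theta=\frac{2r}{2r+1},\qquad t_{\max}=n^{\theta},\qquad T_k=\sum_{i>k}g_i^2,\qquad \Psi=\bar\mu-Q.$$

**Lemma 1** *Under assumption A2, there is a constant $t_1\ge\max(1,\nu)$ such that, for $t_1\le t\le t_{\max}$, we have $\bar\mu(t)=\mu(t)$ and*

$$\mu(t)\asymp t\mu'(t)\asymp v(t)/t\asymp\operatorname{tr}A(1/t)\asymp t^{1/r}.$$

*Proof.* See the Appendix.

**Lemma 2** *Under assumptions A2 and A3, $\Psi$ is strictly increasing and has a zero $t_*\in(t_1,t_{\max})$. The risk decreases on $[0,t_*]$ and increases on $[t_*,t_{\max}]$, and $t_*$ is its unique minimizer on $[0,\infty]$. Define*

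$$R_*=R(t_*),\qquad d=\operatorname{tr}A(1/t_*),\qquad D=R_*^{1/(r+1)}.$$

*(i) We have $cn^{1/(3r+1)}\le d\le CD$ and $D\le Cn^{1/(r+1)}$. Also, $\Psi(t_1)<-D$ and $\Psi(t_{\max})>D$.*

*(ii) If $K\ge D$, then $T_K\le CD^{r+1}K^{-r}$.*

*(iii) If $|\Psi(t)|\le x\le D$, then $|\mu(t)-\mu(t_*)|+|Q(t)-Q(t_*)|\le x$, and*

$$|t-t_*|\le Cx(d+x)^{r-1},\qquad R(t)-R_*\le Cx^2(d+x)^{r-1}. \tag{8}$$

*Proof.* See the Appendix.

The excess risk in (8) is quadratic in the error $x$ of the estimating equation, whatever the form of $\boldsymbol g$. This is why a rate faster than $d^{-1/2}$ is possible. The next lemma transfers such bounds to the actual loss.

**Lemma 3** *Under assumptions A1–A3, there is a nonrandom $t_2\in(t_*,t_{\max})$ with $v(t_2)\ge10R_*$ and the following properties.*

*(i) $L(t_*)/R_*\to1$ in probability, and $\inf_{t\ge t_2}L(t)\ge4R_*$ with probability tending to 1.*

*(ii) There is a random variable $\Xi\ge0$, with $E\Xi\le CR_*D^{-1}\log D$, such that for all $t\le t_2$,*

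$$\tfrac12\{R(t)-R_*\}-\Xi\le L(t)-L(t_*)\le\tfrac32\{R(t)-R_*\}+\Xi. \tag{9}$$

*Proof.* See the Appendix.

It remains to bound the error in $\hat Q$. Let $s=\hat\sigma/\sigma$ and

$$Z_\rho=\max_{0\le k\le N}\Big\{\Big|\sum_{i\le k}(\xi_i^2-s^2)\Big|-s^2\rho(k)\Big\}.$$

**Lemma 4** *Under assumption A1, fix $K\le N$ and $t\ge\nu$. There is a random variable $H_K(t)\ge0$ with $EH_K(t)\le C\{1+(Q(t)+T_K)^{1/2}\}$ such that, if $s>0$, then for all penalties simultaneously,*

$$|s^2\hat Q(t)-Q(t)|\le T_K+2s^2\rho(K)+2Z_\rho+H_K(t). \tag{10}$$

*Proof.* See the Appendix.

The index $K$ in (10) is not used by the criterion, so it can be chosen to suit $\boldsymbol g$. This leads to the main upper bound.

**Theorem 2** *Under assumptions A1–A3, the convex Sobolev criterion satisfies*

$$\frac{R(\hat t)}{R_*}=1+O_P(d^{-\theta}),\qquad \frac{L(\hat t)}{\inf_{0\le t\le\infty}L(t)}=1+O_P(d^{-\theta}). \tag{11}$$

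*If $r\ge2$, then (11) also holds with $D$ in place of $d$. If the errors are normal, then, for any $r>1$,*

$$E\,L(\min\{\hat t,n\})\le(1+Cd^{-\theta})R_*. \tag{12}$$

*Proof.* See the Appendix.

We now specialize to smoothing splines.

**Assumption A4.** The function $G$ belongs to $C^\infty[0,1]$, its derivative is strictly positive, and $\Delta_n=\sup_x|G_n(x)-G(x)|=o(n^{-2/(4m+1)})$.

This includes both design cases of Lukas *et al.* (2012). In the deterministic case, $\Delta_n=O(1/n)$. For a random sample from $G$, independent of the errors, A4 holds almost surely by the law of the iterated logarithm, and our results apply conditionally on the design.

For $c_1,C_1>0$, let $\mathcal F(c_1,C_1)$ be the set of $f\in\mathcal W$ such that $J(f)\le C_1$ and $\int(f-\phi)^2dG\ge c_1$ for all polynomials $\phi$ of degree less than $m$. Every $f\in\mathcal W$ that is not such a polynomial lies in one of these sets.

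**Lemma 5** *Under assumption A4, assumption A2 holds with $r=2m$, and A3 holds uniformly on each $\mathcal F(c_1,C_1)$. Moreover, $|\widetilde W(\lambda)-W(\lambda)|\le C\Delta_nW(\lambda)$ for all $\lambda$ and all data.*

*Proof.* See the Appendix.

**Corollary 1** *Under assumptions A1 and A4, uniformly for $f\in\mathcal F(c_1,C_1)$, we have $cn^{1/(6m+1)}\le d\le Cn^{1/(2m+1)}$ and*

$$I_W(\hat\lambda)=1+O_P\big(d^{-4m/(4m+1)}\big),\qquad W(\hat\lambda)-\inf_\lambda W(\lambda)=O_P\big(n^{-4m/\{(2m+1)(4m+1)\}}\big).$$

*In the first estimate, $d$ may be replaced by $D$. For normal errors,*

$$E\,W(\max\{\hat\lambda,n^{-1}\})\le\big(1+Cd^{-4m/(4m+1)}\big)\inf_\lambda EW(\lambda).$$

*Proof.* Adding $W_0\ge0$ in (4) cannot increase an inefficiency. So theorem 2 gives the ratio bounds for $\widetilde W$, and it also gives

$$\widetilde W(\hat\lambda)-\inf\widetilde W=O_P(n^{-1}D^{r+1-\theta})=O_P(n^{-\theta/(r+1)}).$$

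Further, $\widetilde W(\hat\lambda)=O_P(1)$. Lemma 5 transfers these bounds to $W$, because $\Delta_n=o(n^{-1/(r+1)})=o(1/D)$. ∎

For example, if the squared Sobolev bias is of exact order $\lambda^{p-1}$, as in Lukas *et al.* (2012), then $D\asymp n^{1/(2mp+1)}$. For cubic splines the inefficiency is then $1+O_P(n^{-8/(36p+9)})$, and $p$ need not be known.

## 4 A lower bound for the inefficiency of any criterion

A *selector* is any measurable function $\tilde t$ of the data with values in $[0,\infty]$. It may depend on $n$, the design and $\sigma$.

**Theorem 3** *Suppose that assumption A2 holds and the errors are normal. Let $k_n$ be integers with $k_n/n^{1/(3r+1)}\to\infty$ and $k_n=O(n^{1/(r+1)})$. There are finite sets $\mathcal G_n$ of vectors $\boldsymbol g$, satisfying A3 with fixed constants and having $d\asymp D\asymp k_n$, and a constant $c>0$, such that every sequence of selectors satisfies*

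$$\liminf_{n\to\infty}\ \max_{\boldsymbol g\in\mathcal G_n}\Pr\Big\{\frac{L(\tilde t)}{\inf_tL(t)}\ge1+ck_n^{-\theta}\Big\}\ge\frac14.$$

*Proof.* See the Appendix.

The proof spreads a weak signal over about $d^{(2r+2)/(2r+1)}$ coordinates, far more than the $d$ that the fit retains. This signal cannot be detected reliably, but it changes the optimal parameter by a relative amount of order $d^{-\theta/2}$.

**Corollary 2** *Suppose that assumption A4 holds and the errors are normal. Let $k_n$ be as in theorem 3 with $r=2m$. If $c_1$ is sufficiently small and $C_1$ sufficiently large, there is $c>0$ with the following property. For every sequence of selectors $\tilde\lambda=1/\tilde t$, there are $f_n\in\mathcal F(c_1,C_1)$, with $d\asymp k_n$, for which*

$$\liminf_{n\to\infty}\Pr\{I_W(\tilde\lambda)\ge1+cd^{-4m/(4m+1)}\}\ge1/4.$$

*If $k_n\asymp n^{1/(2m+1)}$, the same bound holds for the event*

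$$W(\tilde\lambda)-\inf_\lambda W(\lambda)\ge cn^{-4m/\{(2m+1)(4m+1)\}}.$$

*Proof.* For $\boldsymbol g\in\mathcal G_n$, take the natural spline $f$ with these coordinates and zero polynomial component. Then $J(f)=\sigma^2n^{-1}\sum\tau_ig_i^2$ is bounded. By A3 and inequality (18) in the Appendix with $\lambda=1$, the $L_2(G)$ distance from $f$ to the polynomials is bounded below.

Since $f=f_{\rm int}$, we have $W_0=O_P(1/n)$. By lemma 3, $\inf L=R_*(1+o_P(1))$, where $R_*\asymp k_n^{r+1}\to\infty$. So $W_0$ is negligible in (4). The first claim now follows from theorem 3 and lemma 5, since $\Delta_n=o(k_n^{-\theta})$. The second follows from the first, because $R_*\asymp n$ in that case. ∎

Corollaries 1 and 2 determine the order in probability of the minimax excess Sobolev error on these sets. It is $n^{-8/45}$ for cubic splines. These efficiency results are asymptotic. The constants in the two penalties have not been tuned for small samples, for which only the stability in theorem 1 is established.

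## 5 Appendix

**Moment inequalities**

Write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Under A1, the inequalities of Whittle (1960) and the orthogonality of $U$ give

$$\|\boldsymbol w^T\boldsymbol\xi\|_q\le C\|\boldsymbol w\|,\qquad \|\boldsymbol\xi^TB\boldsymbol\xi-\operatorname{tr}B\|_q\le C(\operatorname{tr}B^2)^{1/2} \tag{13}$$

for nonrandom vectors $\boldsymbol w$ and symmetric matrices $B$.

We also use the following result (Móricz, 1976, theorem 1), which requires no independence. Let $q>2$ and $w_i\ge0$. If $\|\sum_{j<i\le k}V_i\|_q\le C(\sum_{j<i\le k}w_i)^{1/2}$ for all $j<k$, then

$$\Big\|\max_{k\le K}\Big|\sum_{i\le k}V_i\Big|\Big\|_q\le C'\Big(\sum_{i\le K}w_i\Big)^{1/2}. \tag{14}$$

Group the indices $k$ according to whether $\sum_{i\le k}w_i$ lies in $[0,1]$ or in $(2^l,2^{l+1}]$, $l\ge0$. Markov's inequality then gives, for $x\ge1$,

$$\Pr\Big\{\max_k\Big(\Big|\sum_{i\le k}V_i\Big|-\tfrac12\sum_{i\le k}w_i\Big)>x\Big\}\le\frac C{x^q}+C\sum_{l\ge0}\frac{2^{lq/2}}{(x+2^{l-1})^q}\le Cx^{-q/2}. \tag{15}$$

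**Proof of lemma 1**

Consider any sequence $t\to\infty$ with $t\le t_{\max}$. Write each sum as an integral over $x$, with $i=\lceil xt^{1/r}\rceil$. By A2, $\tau_i/t\to\kappa x^r$ and $a_i\le(1+cx^r)^{-1}$. Dominated convergence gives

$$t^{-1/r}\sum a_ib_i^j\to I_j=\int_0^\infty\frac{(\kappa x^r)^j}{(1+\kappa x^r)^{j+1}}\,dx=\frac{\Gamma(j+1/r)\Gamma(1-1/r)}{r\kappa^{1/r}\,j!}.$$

Inserting the factors $\omega_i$ changes each sum by at most $\nu\sum\tau_i^{-1}=O(1)$. Now

$$v(t)/t=\sum\omega_ia_ib_i,\qquad t\mu'(t)=\sum\omega_i(3a_ib_i^3-2a_ib_i^2),$$

and $3I_3-2I_2=I_2/r>0$. As the sequence was arbitrary, the order estimates hold on $[t_1,t_{\max}]$ for some constant $t_1$. In particular, $\mu$ increases there.

For all $t$, A2 gives $\mu(t)\le\omega_1\sum a_i\le Ct^{1/r}$. Hence $\bar\mu=\mu$ on this interval once $t_1$ is enlarged. ∎

**Proof of lemma 2**

Since $b_1\le b_i\le\min(1,\tau_i/t)$, assumptions A2 and A3 give

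$$cn(1+t)^{-3}\le Q(t)\le Cn/t.$$

Thus $\mu-Q\le\Psi\le-cn$ on $[0,t_1]$, while $\Psi(t_{\max})\ge cn^{2/(2r+1)}$. As $Q$ decreases strictly, $\Psi$ has a unique zero $t_*$, and the monotonicity of $R$ follows from (5) and lemma 1.

Also, $R_*\le R(0)\le Cn$, whereas for $t\ge t_{\max}$,

$$R(t)\ge v(t_{\max})\ge cn^{(2r+2)/(2r+1)}.$$

So $t_*$ is the global minimizer.

We have $Q(t_*)=\mu(t_*)\asymp d\asymp t_*^{1/r}$. The lower bound on $Q$ therefore gives $d^{3r+1}\ge cn$. Together with $cd^{r+1}\le v(t_*)\le R_*\le Cn$, this proves (i).

For $i>K\ge D$, we have $\tau_i\ge cK^r\ge ct_*$, and so $b_i(t_*)\ge c$. Hence $R_*\ge cK^rT_K$, which is (ii).

In (iii), $t\in(t_1,t_{\max})$ by (i). Both $\mu$ and $-Q$ increase on this interval, so

$$|\mu(t)-\mu(t_*)|+|Q(t)-Q(t_*)|=|\Psi(t)|\le x.$$

Therefore $t\le C(d+x)^r$. By lemma 1, $\mu'\ge c(d+x)^{1-r}$ between $t$ and $t_*$, which gives the first bound in (8). The second follows because $|R'|\le2x$ between these points. ∎

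**Proof of lemma 3**

Take $t_2=C_2D^r$, with $C_2$ so large that $v(t_2)\ge10R_*$. This is possible by lemma 1, since $D^r=o(t_{\max})$.

We have $(\nu+\tau_i)a_i^2=t\omega_ia_ib_i\le Ct$. So (13) gives $\operatorname{var}L(t_*)\le Ct_*R_*=o(R_*^2)$. In the same way, $\sum(\nu+\tau_i)a_i^2\xi_i^2=v(t_2)(1+o_P(1))$ at $t=t_2$. This last sum increases with $t$, and the squared bias is at most $R_*$ for $t\ge t_*$. By the triangle inequality, with probability tending to 1, $L(t)^{1/2}\ge3R_*^{1/2}-R_*^{1/2}$ for all $t\ge t_2$. This proves (i).

For (ii), let

$$V(t)=L'(t)-R'(t)=2\sum\omega_ib_i^2\{a_i(\xi_i^2-1)+(a_i-b_i)g_i\xi_i\},$$

and define $\Xi=\int_0^{t_2}(|V|-|R'|/2)_+\,dt$. Since $R'$ has constant sign on each side of $t_*$, integration from $t_*$ gives (9).

To bound $E\Xi$, note from (13) that $EV^2\le C(\mu+Q)$. By lemma 1, $t\mu'/\mu\ge c$ on $[t_1,t_{\max}]$. Hence $Q/\mu\le(t_*/t)^c$ for $t_*\le t\le t_2$, and $\mu/Q\le\max(t/t_*,1/2)^c$ for $t\le t_*$. It follows that

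$$|R'(t)|\ge c\{\mu(t)+Q(t)\}\min\{1,|t/t_*-1|\},\qquad 0\le t\le t_2.$$

Using $(x-y)_+\le x^2/(4y)$, the integrand of $\Xi$ has expectation at most $C/\min\{1,|t/t_*-1|\}$.

When $|t/t_*-1|\le d^{-1/2}$, we use instead the bound $(EV^2)^{1/2}\le Cd^{1/2}$. It holds because $|tQ'|\le3Q$, so that $\mu+Q\le Cd$ there. Integrating,

$$E\Xi\le C(t_2+t_*\log d)\le CD^r\log D=CR_*D^{-1}\log D.\qquad ∎$$

**Proof of lemma 4**

Put $X_k=\sum_{i\le k}(g_i^2+2g_i\xi_i)$, and define

$$F_j=\max_{k\ge j}\Big|2\sum_{j<i\le k}g_i\xi_i\Big|,\qquad B_j=\max_{k\le j}(X_k-X_j).$$

By (13) and (14), $EF_j\le CT_j^{1/2}$. By (15), with the indices read backwards from $j$ and $w_i=g_i^2$, we have $EB_j\le C$.

Since $s^2Y_k=X_k+\sum_{i\le k}(\xi_i^2-s^2)-s^2\rho(k)$,

$$X_k-2s^2\rho(k)-Z_\rho\le s^2Y_k\le X_k+Z_\rho.$$

Let $j\le K$. Using $M_j\ge Y_j$ and $M_N\ge Y_K$ for the lower bounds, we obtain

$$-2s^2\rho(K)-Z_\rho\le s^2M_j-X_j\le B_j+Z_\rho,$$

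$$T_j-T_K-F_j-2s^2\rho(K)-Z_\rho\le s^2M_N-X_j\le T_j+F_j+B_j+Z_\rho.$$

Put $\hat T_j=s^2(M_N-M_j)$ and $E_j=2s^2\rho(K)+2Z_\rho+F_j+B_j$. Subtraction gives

$$-T_K-E_j\le\hat T_j-T_j\le E_j,\qquad j\le K.$$

For $j>K$, we have $0\le\hat T_j\le\hat T_K\le T_K+E_K$ and $0\le T_j\le T_K$. Thus $|\hat T_j-T_j|\le T_K+E_{j\wedge K}$ for all $j$, where $j\wedge K=\min(j,K)$.

When $t\ge\nu$, the sequence $\beta_i=b_i^2(\nu+\tau_i)/(t+\tau_i)$ is nondecreasing and at most 1. Compare (7) with $Q=\sum_{j=0}^{N-1}(\beta_{j+1}-\beta_j)T_j$. This yields (10) with

$$H_K(t)=\sum_{j=0}^{N-1}(\beta_{j+1}-\beta_j)(F_{j\wedge K}+B_{j\wedge K}).$$

The bound on its expectation follows from $T_{j\wedge K}\le T_j+T_K$ and the Cauchy–Schwarz inequality. ∎

**Proof of theorem 2**

*Step 1: locating the minimizer.* For $0<x\le D$, let $t_\pm$ solve $\Psi(t_\pm)=\pm x$. By lemma 2, both points lie in $(t_1,t_{\max})$, and $\mu$ and $Q$ are at most $CD$ at each.

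If $\Psi(\hat t_\rho)>x$, then $\hat Q(t_+)\ge\mu(t_+)=Q(t_+)+x$. If $\Psi(\hat t_\rho)<-x$, then $\hat Q(t_-)\le\mu(t_-)=Q(t_-)-x$. By lemma 4, $|\Psi(\hat t_\rho)|>x$ therefore implies

$$x\le T_K+2s^2\rho(K)+2Z_\rho+CD|s^2-1|+H_K(t_+)+H_K(t_-). \tag{16}$$

This holds for data-dependent penalties as well. If $T_K\le CD$, then $EH_K(t_\pm)\le CD^{1/2}$, uniformly in $x$.

*Step 2: the noise terms.* By A2 and A3, $T_{\lfloor N/2\rfloor}\le Cn^{1-r}$. So (13) gives $s^2-1=O_P(n^{-1/2})$, and hence $D|s^2-1|=o_P(1)$. For any fixed $c'>0$, the event

$$\mathcal E_0=\{|s^2-1|\le c'n^{-1/2}\log n\}$$

has probability tending to 1.

Let $S_k=\sum_{i\le k}(\xi_i^2-1)$. Suppose that $\rho(k)\ge ckn^{-1/2}\log n$ for all $k\le N$, as is true for $\rho_0$. If $c'$ is small, then $|s^2-1|\{k+\rho(k)\}\le\rho(k)/2$ on $\mathcal E_0$, and so

$$Z_\rho\le\max_k\{|S_k|-\rho(k)/2\}. \tag{17}$$

Denote the right-hand side by $Z^0$ when $\rho=\rho_0$, and by $Z(\alpha)$ when $\rho(k)=\alpha k$. Applying (14) on the blocks $2^l\le k<2^{l+1}$ gives

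$$\Pr(Z^0>x)\le C\sum_{l\ge0}\{x2^{-l/2}+c(l+1)\}^{-q}.$$

This tends to 0 as $x\to\infty$, so $Z^0=O_P(1)$. For nonrandom $\alpha$, (15) with $V_i=\alpha(\xi_i^2-1)$ and $w_i=\alpha^2$ gives $Z(\alpha)=O_P(1/\alpha)$.

*Step 3: the pilot.* Put

$$K_0=\lceil(R_*/\log D)^{2/(2r+1)}\rceil,\qquad e_0=D\,(D/\log^2D)^{-\theta/2}.$$

Then $D\le K_0\le N$. By lemma 2(ii),

$$T_{K_0}+\rho_0(K_0)\le CK_0^{1/2}\log D\le Ce_0.$$

Since $D^{1/2}\le e_0=o(D)$, (16) gives $\Psi(\hat t_0)=O_P(e_0)$. Thus the event $\mathcal E_1=\{|\Psi(\hat t_0)|\le D/\log^3D\}$ has probability tending to 1.

On $\mathcal E_1$, lemmas 1 and 2(iii) give $\operatorname{tr}A(1/\hat t_0)\le CD$. Hence

$$\delta\ge\delta_-:=cD^{\theta/2-1}\ge cn^{-1/(2r+1)}.$$

If $d>D/\log^2D$, the same lemmas also give $\operatorname{tr}A(1/\hat t_0)\asymp d$ on $\mathcal E_1$, and hence $\delta\le Cd^{\theta/2-1}$.

*Step 4: the second stage.* Put

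$$\bar d=\max\{d,D/\log^2D\},\qquad e=D\bar d^{-\theta/2}.$$

Then $d\le\bar d\le CD$ and $cD^{1-\theta/2}\le e\le e_0=o(\bar d)$. On $\mathcal E_0\cap\mathcal E_1$, inequality (17) applies to $\rho_1$, and

$$Z_{\rho_1}\le\max\{Z^0,Z(\delta_-)\}=O_P(e).$$

We can choose a nonrandom $K$ with $T_K+\rho_1(K)\le Ce$ on $\mathcal E_1$, as follows.

- If $d\le D/\log^2D$, then $e=e_0$. Take $K=K_0$ and use $\rho_1\le\rho_0$.
- Otherwise, take $K=\lceil Dd^{1-\theta}\rceil$, which lies in $[D,N]$. Since $r(1-\theta)=\theta/2$, lemma 2(ii) gives $T_K\le CDd^{-\theta/2}=Ce$. Also, $\rho_1(K)\le\delta K\le CDd^{-\theta/2}$.

Therefore (16) gives $\Psi(\hat t)=O_P(e)$. By (8),

$$\frac{R(\hat t)-R_*}{R_*}=O_P\Big(\frac{e^2\bar d^{\,r-1}}{D^{r+1}}\Big)=O_P\big\{(\bar d/D)^{r-1}\bar d^{-\theta}\big\}.$$

This is $O_P(d^{-\theta})$. If $r\ge2$, then $r-1>\theta$, and it is $O_P(D^{-\theta})$.

In particular, $\hat t\le t_2$ with probability tending to 1. Lemma 3 then gives, with probability tending to 1,

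$$L(\hat t)-\inf L\le\tfrac32\{R(\hat t)-R_*\}+2\Xi,\qquad \inf L\ge L(t_*)-\Xi.$$

Since $\Xi/R_*=o_P(D^{-\theta})$, the assertions about (11) follow.

*Step 5: normal errors.* Now (13)–(15) hold for every $q$. So $H_K(t_\pm)/D^{1/2}$ and $\delta_-Z(\delta_-)$ have bounded moments of all orders.

The $\xi_i$ are independent, and Doob's inequality applied to $\exp(\pm\alpha S_k)$ gives

$$\Pr\Big(\max_{k\le K}|S_k|>y\Big)\le2\exp\{-c\min(y^2/K,y)\}.$$

Use this on the dyadic blocks, and note that $l+1+x2^{-l/2}\ge c\log x$. We obtain $\Pr(Z^0>x)\le C\exp(-c\log^2x)$ for $x\ge1$, so $Z^0$ also has bounded moments of all orders. Further, $s^2$ is a scaled chi-squared variable with about $n/2$ degrees of freedom and bounded noncentrality. Hence $\Pr(\mathcal E_0^c)\le C\exp(-c\log^2n)$.

Apply Markov's inequality to (16) with arbitrarily high moments, recalling that $d$ and $D$ are at least a positive power of $n$. At the first stage this gives $\Pr(\mathcal E_1^c)=O(n^{-j})$ for every $j$. At the second it gives, for every $j$,

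$$\Pr\{|\Psi(\hat t)|>x\}\le C_j\{(e/x)^j+n^{-j}\},\qquad 0<x\le D.$$

Let $\mathcal E_2=\{|\Psi(\hat t)|\le cD\}$, with $c$ so small that (8) forces $R(\hat t)\le2R_*$. Then $\hat t\le t_2\le n$ on $\mathcal E_2$. By (8), (9) and the last tail bound,

$$E\{L(\hat t);\mathcal E_2\}\le R_*+CD^{r-1}E\{\Psi(\hat t)^2;\mathcal E_2\}+E\Xi\le(1+Cd^{-\theta})R_*.$$

Finally, $\Pr(\mathcal E_2^c)=O(n^{-j})$ for every $j$, and $L(t)\le Cn(1+\|\boldsymbol\xi\|^2)$ for $t\le n$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal E_2^c$ is negligible. This proves (12). ∎

**Proof of lemma 5**

Write $\|h\|_n^2=\int h^2dG_n$ and $\|h\|_G^2=\int h^2dG$. Integration by parts bounds their difference by $2\Delta_n\|h\|_{L_2}\|h'\|_{L_2}$. We combine this with the standard interpolation inequality

$$\|h'\|_{L_2}\le C\{\ell^{-1}\|h\|_{L_2}+\ell^{m-1}J(h)^{1/2}\},\qquad 0<\ell\le1.$$

Taking $\ell=\lambda^{1/(2m)}$ gives, for $h\in\mathcal W$ and $0<\lambda\le1$,

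$$\big|\|h\|_n^2-\|h\|_G^2\big|\le C\Delta_n\lambda^{-1/(2m)}\{\|h\|_G^2+\lambda J(h)\}. \tag{18}$$

With $\lambda=1$, this is the comparison of $\widetilde W$ and $W$. It also gives A3, because

$$\sum g_i^2=n\sigma^{-2}\min_{\deg\phi<m}\|f-\phi\|_n^2,\qquad \sum\tau_ig_i^2=n\sigma^{-2}J(f_{\rm int})\le n\sigma^{-2}J(f).$$

Let $\tau_i^G$ be the positive eigenvalues of $J$ relative to $\|\cdot\|_G^2$. The classical asymptotic formula (see Speckman, 1985) is

$$\tau_i^G\sim\kappa i^{2m},\qquad \kappa=\pi^{2m}\Big\{\int_0^1(G')^{1/(2m)}dx\Big\}^{-2m}.$$

Take $\lambda=1/\tau_i^G$. The $(m+i)$th min–max value over $\mathcal W$ of $\lambda J(h)/\{\|h\|^2+\lambda J(h)\}$ is $1/2$ for $\|\cdot\|_G$, and is $\lambda\tau_i/(1+\lambda\tau_i)$ for $\|\cdot\|_n$. By (18), their ratio is $1+O(i\Delta_n)$. Hence $\tau_i/\tau_i^G\to1$ in the range required by A2.

For the lower bound in A2, let $k\le n$. Divide $[0,1]$ into at most $2k$ intervals, each of length at most $1/k$ and containing at most $2n/k$ design points. Suppose that $h,\ldots,h^{(m-1)}$ vanish at the left end of each interval. Taylor's formula bounds $h^2$ on an interval by $Ck^{1-2m}$ times the integral of $(h^{(m)})^2$ over it. Hence $\|h\|_n^2\le Ck^{-2m}J(h)$.

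At most $2km$ linear conditions were imposed, so $\tau_i\ge ck^{2m}$ whenever $m+i>2km$. The same argument with a single interval gives $\tau_1\ge c$. Together these give $\tau_i\ge ci^{2m}$ for all $i$. ∎

**Proof of theorem 3**

Assumption A2 and the monotonicity of the eigenvalues imply that $\tau_i\asymp i^r$ uniformly for $1\le i\le Cn^{2/(2r+1)}$. Write $k=k_n$, and put

$$t_0=\tau_k\asymp k^r,\qquad \eta=k^{-\theta/2},\qquad K=\lceil(k\eta)^2\rceil.$$

Then $K/k\to\infty$, $K=O(n^{2/(2r+1)})$ and $K^{r+1/2}\asymp k^{r+1}$.

Let $\boldsymbol g^0$ have two nonzero coordinates: $g_1=n^{1/2}$, and $g_k$ chosen so that $Q(t_0)=\mu(t_0)$. This is possible with $g_k^2\asymp k$, because the first coordinate contributes $O(nk^{-3r})=o(k)$ to $Q(t_0)$ and $b_k(t_0)=1/2$. The risk $R_0$ of $\boldsymbol g^0$ is minimized at $t_0$, and $R_0(t_0)\asymp k^{r+1}$.

For signs $\zeta_i=\pm1$, obtain $\boldsymbol g^\zeta$ from $\boldsymbol g^0$ by setting $g_i=\zeta_iK^{-1/4}$ for $K<i\le2K$. These vectors share a risk function $R_1$. Let $\mathcal G_n$ consist of $\boldsymbol g^0$ and all the $\boldsymbol g^\zeta$, with the unpenalized coordinates set to zero.

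The new coordinates add $O(k^{r+1})$ to $\sum(\nu+\tau_i)g_i^2$, so A3 holds on $\mathcal G_n$ with fixed constants. On $[t_0,2t_0]$, the corresponding functions $\Psi$ satisfy

$$\Psi_0'\asymp k/t_0,\qquad k\eta/2\le\Psi_0-\Psi_1\le2k\eta. \tag{19}$$

The first estimate uses lemma 1 and $0\le-tQ'\le3Q$. The second uses $\beta_i\to1$ uniformly for $K<i\le2K$. In particular, the minimizer of $R_1$ lies in $[t_0,2t_0]$, and $d\asymp D\asymp k$ throughout $\mathcal G_n$.

Let $t'=t_0(1+c_2\eta)$ and $t''=t_0(1+2c_2\eta)$. If $c_2$ is small, then (19) gives $\Psi_1\le-k\eta/4$ on $[t_0,t'']$. Integrating (5),

$$R_0(t')-R_0(t_0)\ge ck^{r+1}\eta^2,\qquad R_1(t')-R_1(t'')\ge ck^{r+1}\eta^2.$$

By lemma 2, the excess risk is therefore at least $ck^{r+1}\eta^2$ on $[t',t_{\max}]$ under $\boldsymbol g^0$, and on $[0,t']$ under each $\boldsymbol g^\zeta$.

Since $k^{-1}\log k=o(\eta^2)$, lemma 3 shows that, with probability tending to 1 uniformly on $\mathcal G_n$,

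$$L(t)/\inf L\ge1+c\eta^2\quad\begin{cases}\text{for all }t\ge t' &\text{under }\boldsymbol g^0,\\ \text{for all }t\le t' &\text{under }\boldsymbol g^\zeta.\end{cases} \tag{20}$$

Let $P_0$ be the law of the data under $\boldsymbol g^0$, and let $\bar P$ be the average of the laws under the $\boldsymbol g^\zeta$. Independence of the normal coordinates gives

$$\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0=\{\cosh(K^{-1/2})\}^K\le\exp(1/2).$$

So the total variation distance is at most $\tfrac12\{\exp(1/2)-1\}^{1/2}<1/2$. For any selector, it follows that

$$P_0(\tilde t\ge t')+\bar P(\tilde t<t')>1/2.$$

Hence, for some member of $\mathcal G_n$, the selector falls in the range specified in (20) with probability greater than $1/4$. Since $\eta^2=k^{-\theta}$, the theorem follows. ∎
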